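# Maximum Likelihood Estimation in Log-Linear Models: A Short Proof of Uniform Newton-Raphson Ascent

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of theorem 2.7 of Fienberg and Rinaldo (2012b), the algorithmic supplement to Fienberg and Rinaldo (2012a). We abbreviate the supplement as FRS.

We first recall the purpose of the theorem. Zero counts in a contingency table can prevent the maximum likelihood estimate (MLE) of a log-linear model from existing. One must then find the facial set, that is, the cells whose means remain estimable (see also Rinaldo, 2006; Geyer, 2009). FRS look for it by running the Newton-Raphson procedure on an auxiliary concave function, which in this situation has no maximizer. Their theorem ensures that the procedure cannot stall in a bounded region.

The theorem concerns a function $f\colon\mathbb{R}^n\to\mathbb{R}$ of class $\mathcal{C}^3$ that is strictly concave, and strongly concave on each bounded ball. Write

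$$\mathbf{d}_{\mathbf{x}}=-\nabla^2 f(\mathbf{x})^{-1}\nabla f(\mathbf{x})$$

for the Newton direction, and let $B$ be an open ball whose closure $\bar B$ contains no global maximizer of $f$. The assertion is that, for some step size $\alpha\in(0,1]$,

$$f(\mathbf{x}+\alpha\mathbf{d}_{\mathbf{x}})-f(\mathbf{x})\geqslant\gamma:=\tau\inf_{\mathbf{z}\in B}\|\nabla f(\mathbf{z})\|^2>0\qquad\text{for all }\mathbf{x}\in B,\tag{1}$$

where, for the given $f$, the number $\tau$ is determined by $\alpha$ and $B$.

The proofs of such inequalities that we know fall into two groups. The first uses a quadratic lower bound on $f$. FRS enlarge $B$ to a ball containing every Newton step, bound the Hessian there from both sides, compare $\|\mathbf{d}_{\mathbf{x}}\|$ with $\|\nabla f(\mathbf{x})\|$, estimate the two terms of a Taylor expansion, and solve a quadratic inequality for the step size. Boyd and Vandenberghe (2004, section 9.5.3) give the textbook form of this calculation, and Karimireddy et al. (2018) give an affine-invariant form. The second group uses the mean value theorem, and controls the change of the gradient along the step by Lipschitz continuity, by uniform continuity or by passing to subsequences. See Armijo (1966), Ortega and Rheinboldt (1970, chapter 14) and Bertsekas (1999, section 1.2).

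Both groups must control the error of the linear approximation to $f$, using derivatives at intermediate points of the step. Our proof has no such error term. By concavity, a rate of ascent achieved by one step is achieved by every shorter step, and compactness then supplies a common step size. The ingredients are classical. Monotonicity of chord slopes is theorem 23.1 of Rockafellar (1970), who uses it in a similar way to prove semicontinuity of directional derivatives (theorem 24.5). The use of nested open sets comes from the usual proof of Dini's theorem (see Rudin, 1976, theorem 7.13). Our contribution is the observation that these two devices suffice for (1), and both are written out below.

The note has two independent parts.

1. **Uniform ascent (section 2).** We prove (1) under weaker smoothness, with a pointwise bound, and with a formula for $\tau$ that involves the Hessian on $\bar B$ alone.

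2. **Facial sets (section 3).** As a complement, we treat the auxiliary function of FRS. We reprove their description of its optimizing sequences without theorems of alternatives, and we check that the Newton iterates form such a sequence.

Like the theorem itself, our proof gives no numerical value for $\alpha$. The longer quadratic argument does give one, in terms of Hessian bounds on the enlarged ball.

## 2 Newton-Raphson Procedure

Strong concavity on bounded balls makes the Hessian negative definite at every point. The following statement therefore contains theorem 2.7 of FRS.

**Theorem 2.1.** *Suppose that $f\colon\mathbb{R}^n\to\mathbb{R}$ is concave and of class $\mathcal{C}^2$, with negative definite Hessian. Let $B$ be an open ball such that $\bar B$ contains no global maximizer of $f$, and let $M$ be the maximum over $\bar B$ of the operator norm $\|\nabla^2 f\|$. Then there is an $\alpha\in(0,1]$ such that, with $\tau=\alpha/(2M)$,*

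$$f(\mathbf{x}+\alpha\mathbf{d}_{\mathbf{x}})-f(\mathbf{x})\geqslant\tau\|\nabla f(\mathbf{x})\|^2\qquad\text{for all }\mathbf{x}\in\bar B.\tag{2}$$

*In particular, (1) holds.*

*Proof.* A stationary point of a concave function is a global maximizer, so $\nabla f$ does not vanish on $\bar B$. For $t\in(0,1]$, the set

$$U_t=\left\{\mathbf{x}\in\mathbb{R}^n\colon\ \frac{f(\mathbf{x}+t\mathbf{d}_{\mathbf{x}})-f(\mathbf{x})}{t}>\frac{\|\nabla f(\mathbf{x})\|^2}{2M}\right\}$$

is open, because both sides of the inequality are continuous in $\mathbf{x}$.

These sets grow as $t$ decreases, since for $0<s<t$ concavity gives

$$f(\mathbf{x}+s\mathbf{d}_{\mathbf{x}})-f(\mathbf{x})\geqslant\frac{s}{t}\,\bigl(f(\mathbf{x}+t\mathbf{d}_{\mathbf{x}})-f(\mathbf{x})\bigr).$$

They also cover $\bar B$. Indeed, for $\mathbf{x}\in\bar B$ the eigenvalues of $-\nabla^2f(\mathbf{x})$ lie in $(0,M]$, so as $t\downarrow0$ the difference quotient tends to

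$$\nabla f(\mathbf{x})^\top\bigl(-\nabla^2f(\mathbf{x})\bigr)^{-1}\nabla f(\mathbf{x})\geqslant\frac{\|\nabla f(\mathbf{x})\|^2}{M}>\frac{\|\nabla f(\mathbf{x})\|^2}{2M}.$$

By compactness, a single $U_\alpha$ contains $\bar B$, which proves (2). Since $\|\nabla f\|$ has a positive minimum on $\bar B$, (1) follows. ■

**Remark.**
Because the sets are nested, every smaller positive $\alpha$ works as well. Openness and nesting use only continuity and concavity. The argument thus applies to any finite concave function, differentiable or not, and any continuous field of directions whose one-sided derivative exceeds a continuous threshold on a compact set.

The next example shows that our value of $\tau$ cannot be improved by more than a factor of two in general.

**Example 2.2.** Let $f(x)=-Mx^2/2$ on $\mathbb{R}$, with $M>0$, and let $B=(1,2)$. Then $d_x=-x$ and

$$f(x+\alpha d_x)-f(x)=\frac{\alpha-\alpha^2/2}{M}\,f'(x)^2.$$

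The largest admissible $\tau$ is $(\alpha-\alpha^2/2)/M$, which lies between $\alpha/(2M)$ and $\alpha/M$. In particular, some dependence of $\tau$ on $f$ is unavoidable.

The value $\alpha K-\alpha^2L^2/2$ printed in the proof in FRS, where one may take $K=L=1/M$ here, is too large when $M>1$. The discrepancy arises from using their bounds on the inverse Hessian as bounds on the Hessian. It does not affect their statement. ■

Call $\{\mathbf{x}_k\}_{k\geqslant0}$ a *Newton sequence* if each $\mathbf{x}_{k+1}$ maximizes $f$ on the segment from $\mathbf{x}_k$ to $\mathbf{x}_k+\mathbf{d}_{\mathbf{x}_k}$. The divergence for which FRS introduced their theorem follows at once.

**Corollary 2.3.** *If $f$ is as in theorem 2.1 and has no maximizer, then $\|\mathbf{x}_k\|\to\infty$ along every Newton sequence.*

*Proof.* Fix a ball $B$. The values $f(\mathbf{x}_k)$ never decrease, and by (1) they increase by at least $\gamma>0$ after each visit to $B$. Since $f$ is bounded on $B$, there are only finitely many visits. ■

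## 3 Determination of the Facial Sets

We now turn to the auxiliary function of FRS,

$$f(\mathbf{x})=-\mathbf{1}^\top\exp(\mathrm{B}\mathbf{x}),\qquad\mathbf{x}\in\mathbb{R}^q,\tag{3}$$

where $\mathrm{B}$ is a matrix of full column rank $q$. Exponentials and inequalities are taken coordinatewise, and $\mathrm{B}_J$ denotes the submatrix with rows in $J$.

Let $S$ be the union of the supports of the nonnegative vectors in the range of $\mathrm{B}$, and let $T$ consist of the remaining row indices. Adding finitely many such vectors gives a $\mathbf{c}$ with

$$\mathrm{B}_S\mathbf{c}>\mathbf{0},\qquad\mathrm{B}_T\mathbf{c}=\mathbf{0}.\tag{4}$$

For the matrix that FRS build from the design matrix and the zero counts, $S$ is the complement of the facial set, and the MLE exists exactly when $S=\varnothing$. We use this dictionary only to interpret the results. Under it, the next statement gives their proposition 2.6. For related descriptions of likelihood-maximizing sequences, see Eck and Geyer (2018) and Kosmidis (2026).

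**Proposition 3.1.** *The function (3) attains its supremum if and only if $S=\varnothing$. Moreover, there is a $\mathbf{y}^*\in\mathbb{R}^T$ such that $f(\mathbf{x}_k)\to\sup f$ if and only if*

$$\mathrm{B}_T\mathbf{x}_k\to\mathbf{y}^*\qquad\text{and}\qquad\exp(\mathrm{B}_S\mathbf{x}_k)\to\mathbf{0}.\tag{5}$$

*Along any such sequence, $\exp(\mathrm{B}\mathbf{x}_k)$ therefore converges to a vector that vanishes exactly on $S$.*

*Proof.* Let $\mathcal{L}$ be the range of $\mathrm{B}_T$, and put $h(\mathbf{y})=\mathbf{1}^\top\exp(\mathbf{y})$ for $\mathbf{y}\in\mathcal{L}$. If $T$ is empty, then $\mathcal{L}=\{\mathbf{0}\}$ and $h=0$.

No vector $\mathrm{B}_T\mathbf{z}$ is nonnegative and nonzero. Otherwise, by (4), $\mathrm{B}(\mathbf{z}+s\mathbf{c})$ would be nonnegative for large $s$, with support meeting $T$. It follows that the sublevel sets of $h$ are compact. Indeed, all coordinates are bounded above on such a set, so an unbounded sequence in it, once normalized, would accumulate at a nonzero $\mathbf{y}\in\mathcal{L}$ with $-\mathbf{y}\geqslant\mathbf{0}$. Being strictly convex, $h$ has a unique minimizer $\mathbf{y}^*$, and every minimizing sequence converges to it.

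Now write

$$-f(\mathbf{x})-h(\mathbf{y}^*)=\bigl(h(\mathrm{B}_T\mathbf{x})-h(\mathbf{y}^*)\bigr)+\mathbf{1}^\top\exp(\mathrm{B}_S\mathbf{x}).$$

Both terms on the right are nonnegative. We can choose $\mathbf{x}$ so that the first is zero. Replacing $\mathbf{x}$ by $\mathbf{x}-s\mathbf{c}$ and letting $s\to\infty$ then sends the second to zero without changing the first. Hence $\sup f=-h(\mathbf{y}^*)$, and a sequence is optimizing exactly when both terms tend to zero, which is (5). The two terms can vanish at a single point exactly when $S=\varnothing$. ■

A divergent sequence along which $f$ increases need not be optimizing, so corollary 2.3 alone does not allow us to apply (5). The missing fact is that the Newton direction of (3) is bounded on all of $\mathbb{R}^q$. This is an instance of a classical property of weighted least squares (see Ben-Tal and Teboulle, 1990; Forsgren and Sporre, 2001). We repeat its derivation and combine it with an estimate of the type used by Bach (2010).

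**Proposition 3.2.** *Every Newton sequence for (3) satisfies (5).*

*Proof.* For a given $\mathbf{x}$, set $\mathbf{w}=\exp(\mathrm{B}\mathbf{x})$, $\mathrm{D}=\mathrm{diag}(\mathbf{w})$ and $\mathbf{v}=\mathrm{B}\mathbf{d}_{\mathbf{x}}$. The Newton equations read

$$\mathrm{B}^\top\mathrm{D}\mathrm{B}\,\mathbf{d}_{\mathbf{x}}=-\mathrm{B}^\top\mathrm{D}\mathbf{1}.\tag{6}$$

Solving them by Cramer's rule and expanding both determinants by the Cauchy-Binet formula gives

$$\mathbf{d}_{\mathbf{x}}=-\frac{\sum_J p_J\,\mathrm{B}_J^{-1}\mathbf{1}}{\sum_J p_J},\qquad p_J=(\det\mathrm{B}_J)^2\prod_{i\in J}w_i>0,$$

where $J$ runs over the sets of $q$ rows for which $\mathrm{B}_J$ is invertible. Thus $\mathbf{d}_{\mathbf{x}}$ is an average of finitely many fixed vectors, and $\max_i|v_i|\leqslant R$ for some $R\geqslant1$ independent of $\mathbf{x}$.

Put $\lambda(\mathbf{x})^2=\mathbf{v}^\top\mathrm{D}\mathbf{v}$, which equals $-\mathbf{w}^\top\mathbf{v}$ by (6). Taking $t=1/(2R)$ and using $e^s\leqslant1+s+s^2$ for $|s|\leqslant1$, we obtain

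$$f(\mathbf{x}+t\mathbf{d}_{\mathbf{x}})-f(\mathbf{x})=\sum_iw_i(1-e^{tv_i})\geqslant(t-t^2)\lambda(\mathbf{x})^2\geqslant\frac{\lambda(\mathbf{x})^2}{4R}.$$

A Newton sequence gains at least this much at each step. Since $f\leqslant0$, it follows that $\lambda(\mathbf{x}_k)\to0$.

By (6), $\mathrm{B}^\top\mathbf{w}=-\mathrm{B}^\top\mathrm{D}\mathbf{v}$. Also $\|\mathrm{D}\mathbf{v}\|^2\leqslant|f(\mathbf{x})|\,\lambda(\mathbf{x})^2$ and $|f(\mathbf{x}_k)|\leqslant|f(\mathbf{x}_0)|$. Therefore

$$\mathrm{B}^\top\exp(\mathrm{B}\mathbf{x}_k)\to\mathbf{0}.\tag{7}$$

Multiplying (7) by $\mathbf{c}^\top$ and using (4) shows that $\exp(\mathrm{B}_S\mathbf{x}_k)\to\mathbf{0}$. The vectors $\mathrm{B}_T\mathbf{x}_k$ stay in the compact set $\{h\leqslant|f(\mathbf{x}_0)|\}$ from the previous proof. By (7), each of their limit points $\mathbf{y}$ satisfies $\mathrm{B}_T^\top\exp(\mathbf{y})=\mathbf{0}$. Such a point is stationary for the convex function $h$ on $\mathcal{L}$, so it equals $\mathbf{y}^*$. This proves (5). ■

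## References

Armijo, L. (1966). Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics 16*(1), 1–3.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics 4*, 384–414.

Ben-Tal, A. and M. Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications 139*, 165–170.

Bertsekas, D. P. (1999). *Nonlinear Programming* (second ed.). Belmont, MA: Athena Scientific.

Boyd, S. and L. Vandenberghe (2004). *Convex Optimization.* Cambridge University Press.

Eck, D. J. and C. J. Geyer (2018). Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist. arXiv:1803.11240.

Fienberg, S. E. and A. Rinaldo (2012a). Maximum likelihood estimation in log-linear models. *Annals of Statistics 40*(2), 996–1023.

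Fienberg, S. E. and A. Rinaldo (2012b). Maximum likelihood estimation in log-linear models. Supplementary material: Algorithms. Supplement to Fienberg and Rinaldo (2012a).

Forsgren, A. and G. Sporre (2001). On weighted linear least-squares problems related to interior methods for convex quadratic programming. *SIAM Journal on Matrix Analysis and Applications 23*(1), 42–56.

Geyer, C. J. (2009). Likelihood inference in exponential families and directions of recession. *Electronic Journal of Statistics 3*, 259–289.

Karimireddy, S. P., S. U. Stich, and M. Jaggi (2018). Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

Kosmidis, I. (2026). Classifying maximum likelihood estimates of linear combinations in binomial and Poisson regression. arXiv:2612.17104.

Ortega, J. M. and W. C. Rheinboldt (1970). *Iterative Solution of Nonlinear Equations in Several Variables.* New York: Academic Press.

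Rinaldo, A. (2006). Computing maximum likelihood estimates in log-linear models. Technical Report 835, Department of Statistics, Carnegie Mellon University.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Rudin, W. (1976). *Principles of Mathematical Analysis* (third ed.). New York: McGraw-Hill.
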